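# A Larger Inner Bound for Three-Terminal Interactive Lossy Source Coding, with an Unbounded Sum-Rate Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three nodes observe correlated finite memoryless sources and take turns broadcasting messages, so that each can reproduce the other two sources within given distortions. We give a single-letter inner bound, built on shared linear hash functions, that contains the bound of Rey Vega, Piantanida and Hero for every source, distortion constraint and number of rounds.

The improvement can be an unbounded factor. On a family of sources with fixed alphabets and a parameter $\theta\to0$, two rounds of the new scheme need a sum-rate of order $\theta\log(1/\theta)$, which is the optimal order. On the same family, the sum-rate of the earlier bound stays above a positive constant for any number of rounds. The same holds for its $m$-letter extension for each fixed $m$, and for every non-interactive code, linear or not.

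We also prove two converses for sources of full support. The first shows that the gain is within a logarithmic factor of the largest possible for sources that are equally close to independent. The second concerns distortion measures that vanish exactly on the diagonal: at distortions of at most $\delta$, the new bound gives the whole rate region up to $O(\delta)$.

## I. Introduction

### A. Motivation and related works

When several terminals hold correlated data and share a broadcast medium, each message can be adapted to the messages heard before it. Kaspi [2] determined the resulting rate-distortion region for two terminals. With more terminals, exact answers are known for independent sources [3] and for the lossless exchange of all the data [4]. The lossy problem with three correlated sources is much harder. For instance, it contains the Heegard–Berger problem [5] with arbitrary side information at two decoders.

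Rey Vega, Piantanida and Hero [1] formulated the three-terminal problem and proved a general inner bound, which we call the RPH bound. It combines Kaspi's scheme with common and private descriptions and Berger–Tung binning [6]. They proved it tight in five special cases. They also observed that its decoding order causes a loss in lossless exchange, and they asked for extensions to more nodes and to function computation.

Two other lines of work supply achievable rates. The first is general random coding, as in the unified theorem of Lee and Chung [7]. It allows arbitrary interaction, but whatever a node decodes is a codeword that some other node has selected. The second begins with Körner and Marton [8] and continues in [9]–[12]. There, algebraic codes let a decoder recover a sum that no encoder knows, but the encoders do not hear one another.

### B. Main contributions

**General achievable region.** Theorem 1 gives an inner bound in which a node may decode a linear combination of variables held elsewhere, and then use it to generate its next description. One inequality, indexed by subspaces, governs all decoding steps. The region contains the RPH region with the same number of rounds. The coding theorem also holds for any number of nodes and for distortions that depend on all the sources.

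**An unbounded gain.** Theorem 2 concerns an explicit source with alphabets of sizes $8$, $2$ and $8$, a parameter $\theta\in(0,1/2]$, and one distortion constraint. Table I summarizes it. "Description exchange" is a class of schemes defined in Section V-A. It covers the RPH scheme and is modelled on the first line of work above.

| Class of schemes | Sum-rate |
|---|---|
| RPH bound, any number of rounds | at least $10^{-8}$ |
| $m$-letter description exchange, any number of rounds | at least $10^{-8}/m$ |
| All non-interactive codes | at least $0.09$ |
| Theorem 1, two rounds | at most $3h(\theta/2)+\theta/2$ |
| All codes | at least $h(\theta/2)-h(\theta/4)$ |

*Table I: Sum-rates for the source of Section V-A.*

**Converses.** Suppose that the source distribution is within a factor $\Lambda$ of a product, in the sense of Definition 2. Theorem 3 shows that no code improves the RPH sum-rate by more than a factor $\Lambda$, up to an arbitrarily small change in distortion. The gain in Theorem 2 is at least of order $\Lambda/\log\Lambda$. For such sources, and for distortion measures that vanish exactly on the diagonal, Theorem 4 determines the region with all six constraints to within $O(\delta)$, where $\delta$ is the largest distortion level.

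Several tools are borrowed. Sharing a linear hash is the idea of [8]. Decoding subspaces and sorting errors by rank appear in [11], [12]. Turning an almost uniform hash value into a shared seed is the method of Yassaee, Aref and Gohari [13]. Further credits are given where they apply.

Section II states the model and Section III the inner bound. Section IV recovers earlier regions. Section V proves the separation and the converses, and Section VI discusses their scope. The appendices contain auxiliary lemmas and the coding argument.

*Notation.* Alphabets are finite, logarithms are to base 2, and $h$ is the binary entropy function. We write $X=(X_1,X_2,X_3)$, and $X_{-j}$ for the sources other than $X_j$. The sample at time $s$ is $X_{[s]}$, and $X_{[-s]}$ collects the other samples. Typicality is the robust typicality of [21], so a typical sequence contains no letter of probability zero.

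## II. Problem Formulation

Let $X^n$ be i.i.d. with law $p$. Node $i$ observes $X_i^n$. Source $j$ has a finite reconstruction alphabet and a bounded distortion measure $d_j$.

**Definition 1 (Codes and rate region).** A $K$-round code has $3K$ turns. The speaker at turn $t$ is the node $\sigma(t)\equiv t \pmod 3$. It broadcasts a fixed-length message $M_t$, which is a function of its source block and of $M^{t-1}$. The transcript is $\Pi=M^{3K}$. For $j\ne i$, node $i$ computes $\hat X_{ij}^n$ from $(X_i^n,\Pi)$.

The region $\mathcal R_3(\mathbf D,K)$ consists of the triples $\mathbf R$ with the following property. For every $\epsilon>0$ and all large $n$, there is a code in which node $i$ sends at most $n(R_i+\epsilon)$ bits and $\hat X_{ij}^n$ has expected per-letter distortion at most $D_{ij}+\epsilon$.

For any region $\mathcal R_\bullet$, we write $R^{\rm sum}_\bullet$ for the infimum of $R_1+R_2+R_3$ over it.

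A sequence of messages occurs exactly when each node's block is consistent with that node's own messages. Hence, for suitable functions $f_i$,

$$\mathbb 1\{M^t=m^t\}=f_1(m^t,X_1^n)\,f_2(m^t,X_2^n)\,f_3(m^t,X_3^n).\tag{1}$$

**Definition 2.** The source is *$\Lambda$-bounded* if there is a positive function $q(x)=q_1(x_1)q_2(x_2)q_3(x_3)$ with $q\le p\le\Lambda q$.

Every source of full support is $\Lambda$-bounded for some $\Lambda$. This condition is assumed only in Theorems 3 and 4.

## III. Inner Bound on the Rate-Distortion Region

We first describe the idea. The nodes share several random matrices, each with a label $\alpha$. If the hashes of two sequences under one matrix are public, then so is the hash of every linear combination of them. The public information under each matrix is therefore a vector space of single-letter variables. A node can enlarge this space by transmitting a hash. It can also enlarge it for free when it generates a description, by choosing a description whose hash has an agreed value.

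**Definition 3 (Linear protocol).** Fix a finite field $\mathbb F$ and finitely many labels $\alpha$ with rates $r_\alpha>0$. A linear protocol acts on one sample $X$. Node $i$ holds a tuple $Y_i$, initially $X_i$. Each label carries a vector space $\mathcal L_\alpha$ of $\mathbb F$-valued random variables, initially $\{0\}$. To *insert* $V$ in $\mathcal L_\alpha$ is to replace that space by its span with $V$. The protocol is a finite sequence of moves of three kinds.

1. **Draw.** Node $i$ generates $U\in\mathbb F$ from a kernel $p(u|y_i)$, using fresh randomness. It inserts $U$ in $\mathcal L_\alpha$ for all $\alpha$ in a set $\mathcal A$, which is either empty or satisfies
$$\sum_{\alpha\in\mathcal A}r_\alpha<H(U|Y_i).\tag{2}$$
It then appends $U$ to $Y_i$. There is no charge.

2. **Post.** Node $i$ inserts an $\mathbb F$-valued function of $Y_i$ in one space $\mathcal L_\alpha$ and is charged $r_\alpha$.

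3. **Decode.** Node $i$ chooses a vector space $\mathcal B$ of $\mathbb F$-valued functions of $X$ and the variables drawn so far. Every subspace $\mathcal C\subseteq\mathcal B$ with $H(\mathcal B|\mathcal C,Y_i)>0$ must satisfy
$$\sum_\alpha r_\alpha\big[\dim(\mathcal L_\alpha\cap\mathcal B)-\dim(\mathcal L_\alpha\cap\mathcal C)\big]>H(\mathcal B|\mathcal C,Y_i).\tag{3}$$
The node appends a basis of $\mathcal B$ to $Y_i$. There is no charge.

Variables that are equal almost surely are identified, and a space inside an entropy stands for any basis of it.

The protocol has *$K$ rounds* if its moves split into $3K$ consecutive segments such that only node $\sigma(t)$ posts in segment $t$. It *meets $\mathbf D$* if, at the end, some functions $\hat X_{ij}(Y_i)$ satisfy $\mathbb E\,d_j(X_j,\hat X_{ij})\le D_{ij}$ for all $i\neq j$.

Let $\mathcal R_{\rm lin}(\mathbf D,K)$ be the closure of the set of $\mathbf R$ for which some $K$-round linear protocol meets $\mathbf D$ and charges each node $i$ at most $R_i$. Let $\mathcal R_{\rm RPH}(\mathbf D,K)$ be the region of [1, Theorem 1], which is recalled in Section IV-B.

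**Theorem 1 (Inner bound).** For every finite source, all distortion measures, and all $\mathbf D$ and $K$,

$$\mathcal R_{\rm RPH}(\mathbf D,K)\subseteq\mathcal R_{\rm lin}(\mathbf D,K)\subseteq\mathcal R_3(\mathbf D,K).$$

The first inclusion is proved in Section IV-B and the second in Appendix B.

*Remark 1.* Appendix B uses neither the number of nodes nor the cyclic order, and it makes all the sequences jointly typical. The second inclusion therefore holds for any number of nodes, any fixed speaking order, and any bounded distortion measures that depend on the whole of $X$.

*Remark 2.* Decoding is not tied to the turns. A node may speak before decoding anything, and it may base a new description on everything it has decoded.

## IV. Known Cases and Related Work

### A. Random binning

Ordinary binning is the case in which no label is used twice. Take $\mathbb F$ large enough to contain a copy of each description alphabet, and fix $\epsilon>0$. We say that $U$ is *binned at rate $\rho(U)\geq 0$* if its author does the following.

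- It draws $U$ from a kernel that depends only on a part $\mathrm{pa}(U)$ of what it holds.
- For this draw it uses a new label of rate $H(U|\mathrm{pa}(U))-\epsilon$, or no label if that number is not positive.
- It posts $U$ on another new label, of rate $\rho(U)+2\epsilon$.

For a set $E$ of descriptions, $X_E$ denotes the sources of their authors.

**Lemma 1.** Let $\mathcal E$ be a set of descriptions already binned, and let a node hold $Y$. Suppose that each $\mathrm{pa}(U)$, $U\in\mathcal E$, is a function of the author's source, of $Y$, and of members of $\mathcal E$ drawn before $U$. Then the node can decode $\mathcal E$ if

$$\sum_{U\in E}\rho(U)\ge I(X_E;E\,|\,Y,\mathcal E\setminus E)\tag{4}$$

for every $E\subseteq\mathcal E$ with $H(E|Y,\mathcal E\setminus E)>0$.

*Proof.* Take $\mathcal B=\operatorname{span}\mathcal E$. Given a subspace $\mathcal C$ with $H(\mathcal B|\mathcal C,Y)>0$, let $E=\{U\in\mathcal E:U\notin\mathcal C\}$. The right side of (3) is at most $H(E|Y,\mathcal E\setminus E)$, so (4) applies to $E$. The left side of (3) is at least

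$$\sum_{U\in E}\big[\rho(U)+H(U|\mathrm{pa}(U))+\epsilon\big].$$

By the chain rule and the hypothesis, $\sum_{U\in E}H(U|\mathrm{pa}(U))\ge H(E|X_E,Y,\mathcal E\setminus E)$. Adding (4) gives (3). ∎

### B. The region of Rey Vega, Piantanida and Hero

We restate [1, Theorem 1] with turns as indices. At turn $t$ the speaker generates a common description $W_t$, a private description $V_t$ for node $\sigma(t+1)$, and a private description $V'_t$ for node $\sigma(t+2)$.

The Markov chains of [1] say that each description depends on the sources and earlier descriptions only through its parents. The parents of $W_t$ are $(X_{\sigma(t)},W^{t-1})$. The parents of a private description at turn $t$ are $X_{\sigma(t)}$, $W^t$, and the earlier private descriptions between the same two nodes. The reconstruction $\hat X_{ij}$ is a function of $X_i$, $W^{3K}$ and the private descriptions between $i$ and $j$, and it must meet $D_{ij}$.

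Let $A_t$ consist of the source of node $\sigma(t+1)$ and all descriptions from turns up to $t-2$ that it generated or that were addressed to it. Put $A_t^+=(A_t,W_{t-1},W_t)$. The rates are $R_i=\sum_{t:\sigma(t)=i}(a_t+b_t+b'_t)$, where for $1\le t\le3K+1$,

$$\begin{aligned}
a_t&\ge I(X_{\sigma(t)};W_t|A_t,W_{t-1}),\\
a_{t-1}+a_t&\ge I(X_{\sigma(t-1)}X_{\sigma(t)};W_{t-1}W_t|A_t),
\end{aligned}\tag{5}$$

$$\begin{aligned}
b_t&\ge I(X_{\sigma(t)};V_t|A_t^+,V'_{t-1}),\\
b'_{t-1}&\ge I(X_{\sigma(t-1)};V'_{t-1}|A_t^+,V_t),\\
b'_{t-1}+b_t&\ge I(X_{\sigma(t-1)}X_{\sigma(t)};V'_{t-1}V_t|A_t^+).
\end{aligned}\tag{6}$$

Descriptions with index $0$ or $3K+1$ are absent and have rate zero. The case $t=3K+1$ is the closing decoding step of [1]. We read $U_{3\to12,l-1}$ in [1, eq. (27)] as $U_{3\to2,l-1}$, as the proof there does.

*Proof of the first inclusion in Theorem 1.* At turn $t$, let the speaker bin $\bar W_t=(W_1,\dots,W_t)$, $V_t$ and $V'_t$ at rates $a_t$, $b_t$ and $b'_t$. The parents of $\bar W_t$ are $(X_{\sigma(t)},\bar W_{t-1})$. By induction, node $\sigma(t+1)$ holds $A_t$ at this point.

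That node first decodes $\{\bar W_{t-1},\bar W_t\}$. Since $\bar W_t$ determines $\bar W_{t-1}$, Lemma 1 imposes nothing on $E=\{\bar W_{t-1}\}$. Its other two conditions are (5). The node then decodes $\{V'_{t-1},V_t\}$, for which the conditions of Lemma 1 are (6). At $t=1$ and $t=3K+1$ the absent descriptions are omitted, and the sum constraints in (5) and (6) suffice.

The node now holds all the parents needed for its next turn. At the end, every node holds the arguments of its reconstructions. Letting $\epsilon\to0$ completes the proof. ∎

### C. Separate descriptions and lossless exchange

Let each node $j$ bin one description $U_j$, with parent $X_j$, and postpone all decoding to the end of the first round. By Lemma 1, every node recovers all three descriptions if, whenever $\{i,j,k\}=\{1,2,3\}$,

$$R_j\ge I(X_j;U_j|X_k,U_i),\qquad R_i+R_j\ge I(X_iX_j;U_iU_j|X_k).\tag{7}$$

This is Berger–Tung coding toward each of the three receivers. With $U_j=X_j$ it gives the optimal lossless region of [4], which removes the loss noted in [1, Section VI-B].

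### D. Körner–Marton coding

Suppose that nodes 1 and 2 post $V_1$ and $V_2$ on the same label. Then node 3 can decode $V_1+V_2$ whenever the rate of that label exceeds $H(V_1+V_2|Y_3)$. This is (3) for a one-dimensional space $\mathcal B$.

## V. New Results on Interactive Source Coding

### A. An unbounded gain in sum-rate

We begin with the class of schemes against which the new bound is compared.

**Definition 4 (Description exchange).** A triple $\mathbf R$ is achievable by *description exchange* if there is a finite-valued $U=(U_{12},U_{13},U_{23})$, jointly distributed with $X$, with the following properties.

1. $p(u|x)=f_1(u,x_1)f_2(u,x_2)f_3(u,x_3)$ for some nonnegative functions $f_i$.
2. Some functions $\hat X_{ij}(U,X_i)$ meet the distortion constraints.
3. There are codes of lengths $n\to\infty$, with any number of rounds and rates at most $R_i+o(1)$, after which nodes $i$ and $j$ each output a version of $U_{ij}^n$. The two versions agree with probability tending to one, and the joint type of $(X^n,U^n)$ converges in probability to the law of $(X,U)$.

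*$m$-letter description exchange* is the same notion applied to blocks of $m$ samples, with rates and distortions measured per sample.

*Remark 3.* The RPH region lies in the closure of this class. Take $U_{ij}$ to be $W^{3K}$ together with the private descriptions between $i$ and $j$. Each kernel involves only one source, which gives property 1. Property 3 follows from Section IV-B and the last paragraph of Appendix B. Likewise, the $m$-letter extension of the RPH region lies in the closure of the $m$-letter class.

The definition places no restriction on codebooks or decoding rules. It applies whenever single nodes select jointly typical codewords, each according to a kernel of what that node holds, and the outputs are symbolwise functions of what a node holds. The construction of [7] operates in this way, with the link symbols counted as descriptions held by everyone.

The source consists of seven bits:

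$$X_1=(T_0,T_1,S_1),\qquad X_2=S_2,\qquad X_3=(J,\tilde T,S_3).$$

Sums of bits are taken modulo 2. Let $\Omega$ be the set of the 32 points at which $\tilde T=T_J$ and $S_1+S_2+S_3=0$. Define

$$p_\theta=(1-\theta)\,\mathrm{Unif}(\Omega)+\theta\,\mathrm{Unif}(\{0,1\}^7).\tag{8}$$

Node 3 must name one entry of $T=(T_0,T_1)$ and give its value. Its reconstruction of $X_1$ is a pair $(k,b)\in\{0,1\}^2$, with distortion $\mathbb 1\{T_k\ne b\}$. Without communication, the answer $(J,\tilde T)$ has distortion $\theta/2$. We require $D_{31}=\theta/4$ and impose no other constraint.

**Theorem 2.** For this problem and $0<\theta\le1/2$, the following hold.

1. $\big(h(\theta/2)+\theta/2,\ h(\theta/2),\ h(\theta/2)\big)\in\mathcal R_{\rm lin}(\mathbf D,2)$.
2. $R_3^{\rm sum}(\mathbf D,K)\ge h(\theta/2)-h(\theta/4)$ for every $K$.
3. Every triple achievable by $m$-letter description exchange has $R_1+R_2+R_3\ge10^{-8}/m$. In particular, $R^{\rm sum}_{\rm RPH}(\mathbf D,K)\ge10^{-8}$ for every $K$.
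4. Every triple achievable by codes in which the messages of node 1 depend only on $X_1^n$ has $R_1>0.09$.

*Remark 4.* The ratio of the sum-rates in parts 1 and 2 tends to 6 as $\theta\to0$, so the new bound has the optimal order. Part 4 covers all non-interactive codes, including those of [6] and [8]–[12]. It also covers all codes with $K=1$.

*Proof.*

**1) Achievability.** Take $\mathbb F=\mathbb F_2$ and put $N=S_1+S_2+S_3$, which is Bernoulli$(\theta/2)$.

In round 1, nodes 2 and 3 post $S_2$ and $S_3$ on one label of rate $h(\theta/2)+\epsilon$. Since $H(S_2+S_3|X_1)\le H(N)$, node 1 decodes $S_2+S_3$ and thus learns $N$.

In round 2, node 1 posts $N$ and $NT_0$ on new labels of rates $h(\theta/2)+\epsilon$ and $\theta/2+\epsilon$. Node 3 decodes $N$. It then decodes $NT_0$, because $H(NT_0|N)\le\theta/2$.

Node 3 answers $(0,T_0)$ if $N=1$, and $(J,\tilde T)$ otherwise. It errs exactly when $N=0$ and $\tilde T\ne T_J$, which has probability $\theta/4$.

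**2) Arbitrary codes.** Given an answer $(k,b)$, the pair $T$ is determined by the error indicator and the other entry. Thus an answer $\hat X$ with error probability $e$ satisfies

$$H(T|\hat X)\le1+h(e).\tag{9}$$

For small $\epsilon$ we obtain

$$n(R_1+R_2+2\epsilon)\overset{(a)}{\ge}H(\Pi|X_3^n)\ge I(T^n;\hat X_{31}^n|X_3^n)\overset{(b)}{\ge}n\big[h(\theta/2)-h(\theta/4+\epsilon)\big],$$

where

- (a) holds because $X_3^n$ and the messages of nodes 1 and 2 determine $\Pi$;
- (b) uses $H(T|X_3)=1+h(\theta/2)$, inequality (9) and the concavity of $h$.

**3) Description exchange.** Let $R=R_1+R_2+R_3$, and let $U$ be the variable of Definition 4 for a block $X^m$. We first show that

$$I(X^m;U)\le60\,mR.\tag{10}$$

Consider a code on $n$ blocks as in property 3, and put $\ell=nm$. Then $H(\Pi)\le\ell R+o(n)$. For $i<j$, let $V$ be the version of $U_{ij}^n$ at node $i$. It is a function of $(X_i^\ell,\Pi)$. With probability tending to one it also equals a function of $(X_j^\ell,\Pi)$. Fano's inequality therefore gives

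$$I(V;X_i^\ell)+I(V;X_j^\ell)\ge2H(V)-2\ell R-o(n).\tag{11}$$

Under (8), $X_2$ is independent of $X_1$, and it is also independent of $X_3$. For these two pairs the left side of (11) is at most $H(V)$, so $H(V)\le2\ell R+o(n)$. For the pair $(1,3)$, Lemma 3 of Appendix A bounds the left side by $(2-\frac1{28})H(V)$, so $H(V)\le56\ell R+o(n)$.

Hence $H(U^n)\le60\ell R+o(n)$. The source blocks are independent and identically distributed. So $H(U^n)/n$ is at least the mutual information between a uniformly chosen block and the corresponding letter of $U^n$. The law of this pair is the expected joint type, which converges to the law of $(X^m,U)$. This proves (10).

Now fix a position $s\le m$ and condition on $X_{[-s]}$. The kernel from $X_{[s]}$ to $U$ still has the product form of property 1, and the answer at position $s$ is a function of $U$ and $X_{3[s]}$. By Lemma 4 of Appendix A and Jensen's inequality, the error probability of this answer is at least

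$$\theta\Big(\tfrac12-267\sqrt{I(X_{[s]};U|X_{[-s]})}\Big)\ge\theta\Big(\tfrac12-267\sqrt{60\,mR}\Big).$$

The average over $s$ is at most $\theta/4$. Therefore $mR\ge1/(60\cdot1068^2)>10^{-8}$. The claim about the RPH bound follows from Remark 3.

**4) Codes in which node 1 ignores the others.** Let $\Gamma=1$ if the sample comes from the second component of (8), and $\Gamma=0$ otherwise. Then $\Gamma$ is independent of $X_1$.

Merge nodes 2 and 3 into one decoder and give it $\Gamma^n$. By the Wyner–Ziv theorem [20], there is a variable $U$, generated from $X_1$ alone, such that

$$R_1\ge I(X_1;U|X_2,X_3,\Gamma)$$

and some function of $(U,X_2,X_3,\Gamma)$ has distortion at most $\theta/4$.

Given $\Gamma=1$, the error probability is at most $1/4$, and $(X_2,X_3)$ is independent of $(X_1,U)$. Thus (9) yields $I(T;U)\ge1-h(1/4)$. Moreover, $I(X_1;U|X_2,X_3,\Gamma=1)\ge I(T;U)$.

Given $\Gamma=0$, the side information is equivalent to $(S_1,J,T_J,S_3)$, and $(J,S_3)$ is independent of $(X_1,U)$. Since $T_0,T_1,S_1$ are independent,

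$$I(X_1;U|X_2,X_3,\Gamma=0)=\tfrac12I(T_0;U|S_1,T_1)+\tfrac12I(T_1;U|S_1,T_0)\ge\tfrac12I(T;U).$$

It follows that $R_1\ge\frac12(1-h(1/4))>0.09$. ∎

### B. A multiplicative converse for sources of full support

**Theorem 3.** Let the source be $\Lambda$-bounded. For all distortion measures, all $\mathbf D$ and $K$, and every $\epsilon>0$,

$$R^{\rm sum}_{\rm lin}(\mathbf D+\epsilon,K)\le R^{\rm sum}_{\rm RPH}(\mathbf D+\epsilon,K)\le\Lambda\,R_3^{\rm sum}(\mathbf D,K),$$

where $\epsilon$ is added to every distortion level.

*Remark 5.* The proof embeds one sample in a block, as in the direct-sum method of [16]. It uses erasures to break the dependence between the nodes, a device related to anchoring in parallel repetition [17].

*Proof.* The first inequality follows from Theorem 1. For the second, take any $K$-round code of length $n$. We construct a point of the RPH region with no larger distortions and with sum-rate at most $\Lambda H(\Pi)/n$.

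**1) Auxiliary variables.** Independently for each $s$, obtain $Z_{[s]}$ by erasing $X_{[s]}=x$ with probability $q(x)/p(x)\in[1/\Lambda,1]$. Given an erasure, $X_{[s]}$ has the product law proportional to $q$. Otherwise it is known. In both cases its three components are independent given $Z_{[s]}$.

Let $Q$ be an independent uniform time index. Put

$$X=X_{[Q]},\qquad C=(Q,Z_{[-Q]}),\qquad \xi_i=X_{i[-Q]}.$$

Then $C$ is independent of $X$, and $X,\xi_1,\xi_2,\xi_3$ are mutually independent given $C$. Set $W_1=(C,M_1)$ and $W_t=M_t$ for $t>1$. No private descriptions are used.

By (1), the law of $(\xi_1,\xi_2,\xi_3)$ given $(X,C,M^t)$ is a product whose $i$th factor depends on $X$ only through $X_i$. So $W_t$ depends on $X$ only through $X_{\sigma(t)}$, given $W^{t-1}$. For the same reason, $\hat X_{ij[Q]}$ is independent of $X$ given $(X_i,W^{3K})$. It can thus be replaced by a function of $(X_i,W^{3K})$ without increasing the distortion.

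The rates $a_t=I(X;W_t|W^{t-1})$ satisfy (5). Their sum is

$$I(X;W^{3K})=\frac1n\sum_{s=1}^nI(X_{[s]};\Pi,Z_{[-s]}).\tag{12}$$

**2) Sum-rate.** Give the times independent uniform marks in $[0,1]$. Let $B$ be the set of times other than $s$ with marks below $\tau$, and define

$$\phi_s(\tau)=I(X_{[s]};\Pi,X_{[B]}\,|\,B).$$

This function is nondecreasing in $\tau$. The chain rule, applied in the order of the marks, gives

$$\sum_s\int_0^1\phi_s(\tau)\,d\tau=I(X^n;\Pi)=H(\Pi).$$

The sequence $Z_{[-s]}$ can be produced by erasing each sample with probability $1/\Lambda$ and then erasing some of the survivors. Hence the $s$th term in (12) is at most $\phi_s(1-1/\Lambda)$. By monotonicity this is at most $\Lambda\int_0^1\phi_s$. So (12) is at most $\Lambda H(\Pi)/n$.

Applying this to codes whose sum-rates approach $R_3^{\rm sum}(\mathbf D,K)$ proves the theorem. ∎

### C. The whole region at low distortion

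Assume now that each reconstruction alphabet equals the source alphabet, that $d_j(x,x)=0$, and that $d_j(x,\hat x)\ge1$ for $\hat x\ne x$. Any measure that vanishes exactly on the diagonal can be scaled to this form. Let $\mathsf R_j$ be the ordinary rate-distortion function of $X_j$, and put

$$\delta=\max_{i\ne j}D_{ij},\qquad D_j^*=\min_{i\ne j}D_{ij},\qquad\Delta_j=H(X_j)-\mathsf R_j(D_j^*).$$

For real $\eta$, let $\mathcal P(\eta)$ be the set of nonnegative triples such that, for every nonempty proper subset $\mathcal S$ of the nodes,

$$\sum_{j\in\mathcal S}R_j\ge H(X_{\mathcal S}|X_{\mathcal S^c})-\sum_{j\in\mathcal S}\Delta_j+\eta.$$

**Theorem 4.** For a $\Lambda$-bounded source, distortion measures as above, and every $\mathbf D\ge0$ and $K\geq 1$,

$$\mathcal P(4\delta\log\Lambda)\subseteq\mathcal R_{\rm lin}(\mathbf D,1)\subseteq\mathcal R_3(\mathbf D,K)\subseteq\mathcal P(-4\delta\log\Lambda).$$

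*Remark 6.* For Hamming distortion and small comparable levels, $\Delta_j$ has order $\delta\log(1/\delta)$ and dominates the error term. To this precision, only the stricter of the two demands on each source matters, and one round suffices. A cut-set argument does not show this, because the cut around node $k$ sees only the levels $D_{kj}$.

*Remark 7.* The closest earlier results concern non-interacting encoders and one decoder. For that model, Zamir and Berger [14] found the high-resolution limit for continuous sources. Chen, Sun and Xu [15] found the exact low-distortion region for two finite sources of full support. Their Lemma 3, like Lemma 5 below, bounds a mutual information linearly in an error probability.

*Proof.* Write $L=2\delta\log\Lambda$.

**1) Achievability.** Let $U_j$ be the output of a test channel that attains $\mathsf R_j(D_j^*)$. Then $H(X_j|U_j)=\Delta_j$ and $\Pr\{U_j\ne X_j\}\le\delta$. Apply Lemma 5 of Appendix A with $n=1$, first to $X_j$ with $Z=U_j$ and then to $X_i$ with $Z=(U_i,X_k)$. This gives

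$$H(X_j|X_{-j},U_j)\ge\Delta_j-L,\qquad I(X_i;X_j|X_k,U_i)\le L.$$

Consequently,

$$\begin{aligned}
I(X_j;U_j|X_k,U_i)&\le H(X_j|X_{-j})+I(X_i;X_j|X_k,U_i)-H(X_j|X_{-j},U_j)\\
&\le H(X_j|X_{-j})-\Delta_j+2L,\\[1mm]
I(X_iX_j;U_iU_j|X_k)&\le H(X_iX_j|X_k)-H(X_i|X_{-i},U_i)-H(X_j|X_{-j},U_j)\\
&\le H(X_iX_j|X_k)-\Delta_i-\Delta_j+2L.
\end{aligned}$$

So every point of $\mathcal P(2L)$ satisfies (7).

**2) Converse.** Fix $\mathcal S$ and a node $k\notin\mathcal S$. Given $X_{\mathcal S^c}^n$, the messages of the nodes in $\mathcal S$ determine $\Pi$. Therefore

$$n\sum_{j\in\mathcal S}(R_j+\epsilon)\ge I(X_{\mathcal S}^n;\Pi|X_{\mathcal S^c}^n)\ge nH(X_{\mathcal S}|X_{\mathcal S^c})-\sum_{j\in\mathcal S}H(X_j^n|\Pi,X_k^n).$$

Each term of the last sum splits as

$$H(X_j^n|\Pi,X_k^n)=H(X_j^n|\Pi,X_{-j}^n)+I(X_j^n;X_{-j}^n|\Pi,X_k^n).$$

The pair $(\Pi,X_{-j}^n)$ determines both reconstructions of $X_j^n$. By the rate-distortion converse, the first term is at most $n[H(X_j)-\mathsf R_j(D_j^*+\epsilon)]$.

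By (1), Lemma 5 applies to $Z=(\Pi,X_k^n)$ with the estimate $\hat X_{kj}^n$. So the second term is at most $2n(\delta+\epsilon)\log\Lambda$. Since $|\mathcal S|\le2$ and $\mathsf R_j$ is continuous, letting $\epsilon\to0$ completes the proof. ∎

## VI. Discussion

### A. The size of the gain

The source (8) is $\Lambda$-bounded with $\Lambda=4/\theta$, as the constant function $q=\theta/128$ shows. Theorem 2 therefore gives, for every $K\ge2$,

$$\frac{R^{\rm sum}_{\rm RPH}(\mathbf D,K)}{R^{\rm sum}_{\rm lin}(\mathbf D,K)}\ge c\,\frac{\Lambda}{\log\Lambda},$$

with an absolute constant $c>0$. By Theorem 3, no code gains more than $\Lambda$ on any $\Lambda$-bounded source, up to an arbitrarily small change in distortion. The worst-case loss of the RPH bound is thus determined up to a logarithmic factor.

The proof of Theorem 2 also shows why both algebra and interaction are needed. The rare samples that can be repaired are marked by a parity of three bits, any two of which are independent. Linear hashing locates these samples without revealing the bits. Only node 1 can repair them, so it must speak after the parity has been decoded.

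### B. Limitations

We do not claim that $\mathcal R_{\rm lin}$ is the rate-distortion region in general, or that it contains every scheme in [7] or [10]. As with the general bound of [1], no cardinality bounds are given. The constant $10^{-8}$ has not been optimized, so Theorem 2 certifies a gain over the RPH bound only for very small $\theta$. Theorem 4 leaves the term of order $\delta$ undetermined.

## VII. Summary

We gave an inner bound for interactive lossy source coding in which nodes may decode linear combinations and use them in later rounds. It always contains the bound of [1]. On an explicit family of sources it attains the optimal order of the sum-rate, while description exchange with a fixed block length and non-interactive coding both lose an unbounded factor. For sources of full support, we bounded the largest possible gain. For such sources and distortion measures that vanish exactly on the diagonal, we also located the whole region to within a term linear in the distortion.

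## Appendix A: Auxiliary Results

**Lemma 2 (Leftover hashing, cf. [22]).** Let $(U^n,Y^n)$ be i.i.d. with $U\in\mathbb F$. Let $G$ be an independent uniform $k\times n$ matrix over $\mathbb F$, where $k\log|\mathbb F|\le n(H(U|Y)-\gamma)$ for a fixed $\gamma>0$. Then $(G,Y^n,GU^n)$ is within $o(1)$ in total variation of $(G,Y^n,S)$, where $S$ is independent and uniform on $\mathbb F^k$.

*Proof.* Discard the pairs with $p(u^n|y^n)>2^{-n(H(U|Y)-\gamma/2)}$, whose total probability tends to zero. Distinct sequences have equal hashes with probability $|\mathbb F|^{-k}$. By Cauchy–Schwarz, the hash of the remaining mass has expected $\ell_1$ distance at most $2^{-n\gamma/4}$ from the uniform measure of the same mass. ∎

The next lemma is an entropic hypercontractivity inequality of the type studied in [18]. Such inequalities are known to limit the common randomness that interaction can generate [19].

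**Lemma 3.** For the source (8), every $\ell$, and every finite-valued $V$ jointly distributed with $X^\ell$,

$$I(V;X_1^\ell)+I(V;X_3^\ell)\le\big(2-\tfrac1{28}\big)H(V).$$

*Proof.* Call a pair $(A,B)$ *good* if, for every jointly distributed $Q$,

$$I(Q;A)+I(Q;B)\le\big(2-\tfrac1{28}\big)I(Q;A,B).$$

A pair with independent components is good, because the left side is then at most $I(Q;A,B)$.

A product of independent good pairs $(A_s,B_s)$ is also good. To see this, put $Q_s=(Q,A^{s-1},B^{s-1})$. Then $I(Q;A_s|A^{s-1})\le I(Q_s;A_s)$, and likewise for $B_s$. Apply the inequality to each $Q_s$ and sum, using $I(Q_s;A_sB_s)=I(Q;A_sB_s|A^{s-1}B^{s-1})$.

Next we show that $A=T$, $B=(J,T_J)$ is good. The eight equally likely values of $(T,J)$ form a cycle in which neighbours alternately share $A$ and share $B$. Let $\mu$ be the conditional law on this cycle given a value of $Q$, and measure information in nats. The quantity $2I(Q;A,B)-I(Q;A)-I(Q;B)$ is the average over $Q$ of

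$$\Phi(\mu)=\sum_{k\in\mathbb Z_8}(\mu_k+\mu_{k+1})\,D\Big(\mathrm{Bern}\big(\tfrac{\mu_k}{\mu_k+\mu_{k+1}}\big)\Big\|\,\mathrm{Bern}\big(\tfrac12\big)\Big).$$

We have

$$\Phi(\mu)\overset{(a)}{\ge}\frac12\sum_k(\mu_k-\mu_{k+1})^2\overset{(b)}{\ge}\frac{2-\sqrt2}{2}\sum_k\big(\mu_k-\tfrac18\big)^2\overset{(c)}{\ge}\frac{2-\sqrt2}{16}\,D(\mu\|\mathrm{Unif}),$$

where

- (a) is Pinsker's inequality together with $\mu_k+\mu_{k+1}\le1$;
- (b) uses the spectral gap $2-\sqrt2$ of the Laplacian of the 8-cycle;
- (c) bounds relative entropy by the $\chi^2$ divergence.

The average of $D(\mu\|\mathrm{Unif})$ is $I(Q;A,B)$, and $(2-\sqrt2)/16>1/28$. So the pair is good.

Finally, under (8) the variables $T$, $J$, $S_1$, $S_3$ and $\zeta=\tilde T+T_J$ are mutually independent. Hence $X_1^\ell$ and $(J,T_J,\zeta,S_3)^\ell$ form a good pair. The second member determines $X_3^\ell$, and the lemma follows by taking $Q=V$. ∎

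The following is a cut-and-paste argument in the sense of [16].

**Lemma 4.** Let $X\sim p_\theta$ with $\theta\le1/2$, and let $p(u|x)=f_1(u,x_1)f_2(u,x_2)f_3(u,x_3)$ with $f_i\ge0$. Every answer computed from $(U,X_3)$ has error probability at least

$$\theta\Big(\tfrac12-267\sqrt{I(X;U)}\Big).$$

*Proof.* Let $\nu$ be the law of $U$, and $I_0$ the mutual information, when the input is uniform on $\Omega$. Concavity in the input law gives $I_0\le I(X;U)/(1-\theta)\le2I(X;U)$.

Fix $u$ with $\nu(u)>0$. Put $r(x)=p(u|x)/\nu(u)$ and $\epsilon_u=\max_{y\in\Omega}|r(y)-1|$. We claim that

$$r(x)\ge1-5\epsilon_u\qquad\text{for all }x\in\{0,1\}^7.\tag{13}$$

We may assume $\epsilon_u<1$. Every value of each $x_i$ occurs in $\Omega$, so all the factors $f_i(u,\cdot)$ are positive. Thus

$$\ln r(x)=\varphi_1(x_1)+\varphi_2(x_2)+\varphi_3(x_3),$$

and $|\ln r|\le\lambda:=-\ln(1-\epsilon_u)$ on $\Omega$.

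First, fix $T$, $J$ and $\tilde T=T_J$. Sum $(-1)^{S_1+S_3}\ln r$ over the four corresponding points of $\Omega$. The terms $\varphi_1$ and $\varphi_3$ cancel, and what remains is $2(\varphi_2(0)-\varphi_2(1))$. Hence $|\varphi_2(0)-\varphi_2(1)|\le2\lambda$.

Second, let $x$ have $S_1+S_2+S_3=0$ and $\tilde T\ne T_J$. Obtain $x_1'$ from $x_1$ by flipping $T_J$, and put $x_3'=(1-J,T_{1-J},S_3)$. Then

$$\ln r(x)=\ln r(x_1',x_2,x_3)+\ln r(x_1,x_2,x_3')-\ln r(x_1',x_2,x_3').$$

All three points on the right lie in $\Omega$, so $|\ln r(x)|\le3\lambda$.

Every remaining point is obtained from one with $S_1+S_2+S_3=0$ by flipping $S_2$. So $|\ln r|\le5\lambda$ everywhere, and $r\ge(1-\epsilon_u)^5\ge1-5\epsilon_u$. This proves (13).

By (13) and Pinsker's inequality, for every $x$ the total variation distance between $p(\cdot|x)$ and $\nu$ satisfies

$$\sum_u\big(\nu(u)-p(u|x)\big)^+\le5\sum_{y\in\Omega}\|p(\cdot|y)-\nu\|_1\le160\sqrt{2I_0\ln2}\le267\sqrt{I(X;U)}.$$

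Under the second component of (8), $X_3$ is independent of $T$. If $U$ were replaced by an independent sample from $\nu$, the answer would be wrong with probability exactly $1/2$. That component has weight $\theta$, which gives the claim. ∎

**Lemma 5.** Let the source be $\Lambda$-bounded, and let $Z$ satisfy $p(z|x^n)=f(z,x_j^n)\,g(z,x_{-j}^n)$ with $f,g\geq 0$. Suppose that some function of $Z$ has expected Hamming distance at most $n\delta$ from $X_j^n$. Then

$$I(X_j^n;X_{-j}^n|Z)\le2n\delta\log\Lambda.$$

*Proof.* Put $A=X_j^n$ and $B=X_{-j}^n$, and condition on $Z=z$. The conditional law has the form

$$\mu(a,b)=F(a)\,F'(b)\,2^{\psi(a,b)},\qquad\psi=\sum_{s=1}^n\log\frac{p(x_{[s]})}{q(x_{[s]})}.$$

Each summand of $\psi$ lies in $[0,\log\Lambda]$. Let $\nu$ be the product of the two marginals of $\mu$. The laws $\mu$ and $\nu$ have the same support, and a function of $a$ alone or of $b$ alone has the same mean under both. Therefore

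$$D(\mu\|\nu)\le D(\mu\|\nu)+D(\nu\|\mu)=\mathbb E_\mu\psi-\mathbb E_\nu\psi.$$

Let $A'$ be a copy of $A$ that is independent of $(A,B)$ given $Z=z$. The right side equals $\mathbb E[\psi(A,B)-\psi(A',B)]$. This is at most $\log\Lambda$ times the expected Hamming distance between $A$ and $A'$. By the triangle inequality, that distance is at most twice the expected distance from $A$ to the estimate. Averaging over $z$ completes the proof. ∎

## Appendix B: Achievability in Theorem 1

Fix a $K$-round linear protocol that meets $\mathbf D$.

### A. Code generation

For each label $\alpha$, choose an independent uniform $k_\alpha\times n$ matrix $G_\alpha$ over $\mathbb F$, where $k_\alpha=\lceil nr_\alpha/\log|\mathbb F|\rceil$. For each draw, with label set $\mathcal A$, choose an independent uniform seed in $\prod_{\alpha\in\mathcal A}\mathbb F^{k_\alpha}$. All nodes know the matrices and the seeds.

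We compare the code with an *ideal experiment*. It consists of $n$ i.i.d. copies of all the variables of the protocol, independent of the matrices. Whenever the protocol inserts $V$ in $\mathcal L_\alpha$, the vector $G_\alpha V^n$ is added to a public record. By linearity, the record determines $G_\alpha V^n$ for every $V\in\mathcal L_\alpha$.

### B. Encoding and decoding

The actual code performs the moves in order, using a default value whenever an instruction is undefined.

*Draw.* Node $i$ samples $U^n$ from its ideal conditional law given the matrices, $Y_i^n$, and the event that $(G_\alpha U^n)_{\alpha\in\mathcal A}$ equals the seed. The seed enters the record. Nothing is transmitted.

*Post.* Node $i$ computes the posted variable $V$ letter by letter and broadcasts $G_\alpha V^n$, which enters the record. This costs $nr_\alpha+O(1)$ bits.

*Decode.* Fix a basis that identifies $\mathcal B$ with $\mathbb F^b$. The $n$ samples of this basis form an $n\times b$ matrix $Z$, and the samples of $v\in\mathcal B$ are $Zv$. Node $i$ looks for the unique matrix $Z'$ such that

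- $(Z',Y_i^n)$ is $\epsilon$-typical, and
- $G_\alpha Z'v$ agrees with the record for all $\alpha$ and all $v\in\mathcal L_\alpha\cap\mathcal B$.

### C. Error and distortion analysis

Let the *state* consist of the matrices, the record, and the sequences held by all the nodes. Each actual move is a Markov kernel on states. We show that this kernel, applied to the ideal state, produces the next ideal state up to $o(1)$ in total variation.

*Posts* are reproduced exactly.

*Draws.* The ideal transition can be performed in two steps. First sample the hash values $(G_\alpha U^n)_{\alpha\in\mathcal A}$ given the state. Then sample $U^n$ given the state and these values. Both steps depend on the state only through the matrices and $Y_i^n$. The actual move differs only in using a uniform seed in the first step. By (2) and Lemma 2, this changes the law by $o(1)$.

*Decoding.* In the ideal state, the true matrix $Z$ passes both tests with probability tending to one. Condition on a typical pair $(Z,Y_i^n)$, which is independent of the matrices. Classify the typical competitors $Z'\ne Z$ by the proper subspace

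$$\mathcal C=\ker(Z'-Z)\subsetneq\mathcal B.$$

A competitor in class $\mathcal C$ agrees with $Z$ on every variable in $\mathcal C$. If $H(\mathcal B|\mathcal C,Y_i)=0$, typicality forces $Z'=Z$, so the class is empty. Otherwise the class has at most $2^{n(1+\epsilon)H(\mathcal B|\mathcal C,Y_i)}$ members.

For a member of this class, the image of $\mathcal L_\alpha\cap\mathcal B$ under $Z'-Z$ has dimension

$$e_\alpha=\dim(\mathcal L_\alpha\cap\mathcal B)-\dim(\mathcal L_\alpha\cap\mathcal C).$$

The competitor passes the second test only if every $G_\alpha$ vanishes on the corresponding image. This has probability

$$\prod_\alpha|\mathbb F|^{-k_\alpha e_\alpha}\le2^{-n\sum_\alpha r_\alpha e_\alpha}.$$

There are finitely many subspaces $\mathcal C$. By (3) and the union bound, the probability of a decoding error tends to zero when $\epsilon$ is small enough.

Markov kernels do not increase total variation, and the number of moves is fixed. So the final actual state is within $o(1)$ of the final ideal state. In particular, for some $\epsilon_n\to0$, the actual sequences $(X^n,Y_1^n,Y_2^n,Y_3^n)$ are jointly $\epsilon_n$-typical with probability tending to one.

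The matrices, the seeds and the nodes' private coins are independent of the source. We can therefore fix them so that this probability still tends to one. The result is a deterministic $K$-round code whose rates tend to the charges of the protocol. On the typical event, all nodes that hold the same variable hold the same sequence, and the letterwise reconstructions $\hat X_{ij}(Y_{i[s]})$ have distortion at most $D_{ij}+o(1)$. The distortion measures are bounded, so the same bound holds in expectation. Since $\mathcal R_3(\mathbf D,K)$ is closed, it contains $\mathcal R_{\rm lin}(\mathbf D,K)$. ∎
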